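# FEJÉR'S THEOREM ON A RIEMANNIAN MANIFOLD AND FOURIER ESTIMATORS THAT ARE PROBABILITY DENSITIES

Claude

*Autonomous unpublished manuscript*

Given i.i.d. points on a closed $m$-dimensional Riemannian manifold, we ask which weightings of the empirical Fourier coefficients return a probability density for every sample. If the Ricci curvature is nonnegative, the Riesz means of order at least $2000m$ do so at every cutoff. For $m\ge2$, a continuous weighting that does so at every scale on all closed hyperbolic $m$-manifolds must be a mixture of diffusions. On an arbitrary closed manifold the Riesz means of order $\delta>m$ do so at all large cutoffs, and for $m\ge2$ no order $\delta\le m$ has this property on every manifold.

*Key words and phrases.* Density estimation, Laplace–Beltrami operator, Fejér kernel, Riesz means, Ricci curvature, complete monotonicity.

**1. Introduction.** Hendriks (1990) proposed two estimators of a density on a closed Riemannian manifold. The first truncates the empirical Fourier series. It has finitely many terms, but may take negative values. The second lets the sample diffuse for a short time. It is always a probability density, but involves every eigenfunction. We ask whether diffusion is the only weighting that guarantees a probability density, and in particular whether a finite expansion can do so.

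On the circle, the triangular weights of Fejér (1904) give a finite expansion of this kind. Kogbetliantz (1924) showed that on the $m$-sphere the Cesàro means of order $m$ have a nonnegative kernel, and Gasper (1977) extended this to Jacobi series. Euclidean versions are due to Askey (1973) and Wendland (1995). For compact Lie groups, see Travaglini (1994). Wu (2026) studies the conflict between positivity and spectral reproduction on spheres. All this work depends on symmetry or on special functions.

For a general closed manifold, the closest result known to us is that of Gariboldi and Gigante (2022), who construct finite spectral kernels that are nonnegative up to a negligible error. Adding a small constant removes that error, but the constant depends on the manifold. Multiplier theorems, such as those of Duong, Ouhabaz and Sikora (2002), control the size of a kernel rather than its sign.

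The answer to our question depends on the curvature. If the Ricci curvature is nonnegative, Fejér's theorem holds at every cutoff, for Riesz means of an order that depends only on the dimension. The required order grows linearly, as on spheres. If curvature $-1$ is admitted, the only weightings that work on all manifolds at all scales are mixtures of diffusions. This is a counterpart in fixed dimension of the theorem of Schoenberg (1938), which uses all dimensions, and of a matrix theorem of Micchelli and Willoughby (1979). We also find exactly which Riesz means become positive, at large cutoffs, on every closed manifold.

The results are stated in Section 2, and Section 3 collects the facts about kernels that we need. The three positivity theorems are proved in Sections 4–6. Section 7 compares the resulting estimators with the diffusion estimator.

**2. Main results.** Let $\mathbf M$ be a closed connected Riemannian manifold of dimension $m$, with distance $d$. Let $Y_1,\dots,Y_N$ be i.i.d. with density $f$ with respect to the volume.

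2.1. *Preliminaries.* Let $\Delta\ge0$ be the Laplace–Beltrami operator, with eigenvalues $\lambda_k$ and real orthonormal eigenfunctions $\phi_k$. The spectral function and the heat kernel are
$$e(x,y,T)=\sum_{\lambda_k<T}\phi_k(x)\phi_k(y),\qquad p_t(x,y)=\sum_k e^{-t\lambda_k}\phi_k(x)\phi_k(y).$$

A *filter* is a continuous real function $\psi$ on $[0,\infty)$ with $\psi(0)=1$ and $\psi(\infty)=0$. It is *finite* if it has compact support. Whenever the series converges in $L_2$, put
$$k_{\psi,T}(x,y)=\sum_k\psi\big(\sqrt{\lambda_k/T}\big)\phi_k(x)\phi_k(y),\qquad f^*_{\psi,T}(x)=\frac1N\sum_{i=1}^Nk_{\psi,T}(x,Y_i).$$
The estimator $f^*_{\psi,T}$ has integral 1. We call $\psi$ *positive on $\mathbf M$ at $T$* if the operator $\psi(\sqrt{\Delta/T})$ preserves nonnegativity. For a finite filter this means that $k_{\psi,T}\ge0$, or equivalently that $f^*_{\psi,T}$ is a probability density for every sample.

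EXAMPLES. The filter $e^{-s^2}$ gives the diffusion estimator. A *mixture of diffusions* is a filter
$$\psi(s)=\int e^{-\tau s^2}\,\nu(d\tau),\tag{2.1}$$
where $\nu$ is a probability measure on $(0,\infty)$. It is positive on every manifold at every $T$, and it is never finite. Our finite filters are, for $\delta>0$,
$$\psi_{0,\delta}(s)=(1-s)_+^\delta,\qquad \psi_{1,\delta}(s)=(1+\delta s)(1-s)_+^\delta .$$
The first gives the Riesz means of order $\delta$, and $\psi_{0,1}$ is Fejér's filter. The second is Wendland's function, which has smaller bias. Throughout, $j\in\{0,1\}$.

2.2. *Positivity.*

THEOREM 2.1 (Nonnegative curvature). *Suppose that $\mathbf M$ has nonnegative Ricci curvature and that $\delta\ge2000m$. Then the kernels of $\psi_{0,\delta}$ and $\psi_{1,\delta}$ are strictly positive on $\mathbf M\times\mathbf M$ for every $T>0$.*

THEOREM 2.2 (Negative curvature). *Let $m\ge2$, and let $\mathcal C$ be a class of closed $m$-manifolds whose members contain isometric copies of arbitrarily large balls of hyperbolic $m$-space. Let $\psi$ be a filter.*

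(i) *$\psi$ is positive on every member of $\mathcal C$ at every $T>0$ if and only if it is a mixture of diffusions.*

(ii) *If, for some $T_0$, $\psi$ is positive on every member of $\mathcal C$ at every $T\ge T_0$, then $\psi$ is real analytic on $(0,\infty)$. In particular it is not finite.*

One may take for $\mathcal C$ the closed manifolds of curvature $-1$, by Borel (1963) and the residual finiteness of their fundamental groups. One may also take all metrics on any one closed $m$-manifold. Thus, without a curvature assumption, the admissible cutoffs of a finite filter have to depend on the manifold.

THEOREM 2.3 (Critical order). (i) *If $\delta>m+2j$, then for every closed $m$-manifold there is a $T_0$ such that $\psi_{j,\delta}$ is positive at every $T\ge T_0$.*

(ii) *Let $m\ge2$. If $\delta<m+2j$, there is no such $T_0$ for the round sphere. If $\delta=m+2j$, there is no such $T_0$ for a suitable metric of revolution on the sphere.*

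By part (ii), the linear growth in Theorem 2.1 cannot be improved. We have not optimized the constant 2000, and we do not know the best one. The failure at $\delta=m$ contrasts with Fejér's theorem, where $\delta=m=1$.

2.3. *Density estimation.* Suppose that $f$ and $\Delta f$ are in $L_2$ and that $f$ is not constant. For $\delta\ge1$ and $\psi=\psi_{1,\delta}$ we have $0\le\psi\le1$ and $1-\psi(s)\le\delta(\delta+1)s^2/2$. The decomposition into variance and bias gives
$$\mathbf E\|f-f^*_{\psi,T}\|^2_{L_2}\le\frac{\sup_xe(x,x,T)}N+\frac{\delta^2(\delta+1)^2}{4}\,\|\Delta f\|_{L_2}^2\,T^{-2}.$$
Hence Theorems 2.1 and 2.3 provide finite expansions that are probability densities and attain the rate $N^{-4/(m+4)}$ of the diffusion estimator.

To compare constants, say that a filter is of *second order* if
$$b=\lim_{s\to0}\frac{1-\psi(s)}{s^2}\in(0,\infty),\qquad q=(2\pi)^{-m}\int_{\mathbb R^m}\psi(|\xi|)^2d\xi<\infty .$$
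If such a filter is finite or of the form (2.1), then as $T\to\infty$, uniformly in $N$,
$$\mathbf E\|f-f^*_{\psi,T}\|^2_{L_2}\sim q\,\frac{T^{m/2}}N+b^2\|\Delta f\|^2_{L_2}T^{-2}\tag{2.2}$$
(see Section 7). The minimum of the right side over $T$ depends on the filter only through the factor $Q(\psi)^{4/(m+4)}$, where $Q(\psi)=q\,b^{m/2}$. For the diffusion estimator, $Q=(8\pi)^{-m/2}$.

THEOREM 2.4 (Efficiency). (i) *Let $m\ge2$. A second order filter that is positive on all closed hyperbolic $m$-manifolds at all $T$ has $Q\ge(8\pi)^{-m/2}$. Equality holds only for the filters $e^{-bs^2}$.*

(ii) *For each $m$ there is a finite second order filter with $Q<(8\pi)^{-m/2}$ that is positive at all $T$ on all closed $m$-manifolds of nonnegative Ricci curvature.*

Part (ii) asserts a strict improvement only. Our proof gives no useful estimate of its size.

**3. The Riesz kernels and the heat kernel.**

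3.1. *Facts valid on every closed manifold.* Write $d=d(x,y)$. We use the following known results.

1. Uniformly in $x$, $e(x,x,T)=v_mT^{m/2}+O((1+T)^{(m-1)/2})$, where $v_m$ is the volume of the unit ball of $\mathbb R^m$ divided by $(2\pi)^m$ [Hörmander (1968)].
2. As $t\to0$, $(4\pi t)^{m/2}p_t(x,y)-e^{-d^2/4t}\to0$ uniformly. For bounded $t$ and each $\varepsilon>0$,
$$ct^{-m/2}e^{-Cd^2/t}\le p_t(x,y)\le C_\varepsilon t^{-m/2}e^{-d^2/(4+\varepsilon)t}$$
[see Li and Yau (1986) and Davies (1989)].
3. The kernel of $\cos(t\sqrt\Delta)$ is supported in $\{d\le|t|\}$ [see Cheeger, Gromov and Taylor (1982)].

Fix $x,y$, write $\Lambda=\sqrt T$, and let $K_j^\delta(\Lambda)$ be the kernel of $\psi_{j,\delta}$ at $(x,y)$. Put $\Phi_j(s)=(1+js)e^{-s}$. For $\operatorname{Re}z>0$ and $\operatorname{Re}u>0$, define the holomorphic functions
$$F_j(z)=\sum_k\Phi_j(z\sqrt{\lambda_k})\phi_k(x)\phi_k(y),\qquad G(u)=p_{1/4u}(x,y).$$
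Termwise integration gives
$$\int_0^\infty e^{-z\Lambda}\Lambda^{\delta+j}K_j^\delta(\Lambda)\,d\Lambda=\Gamma(\delta+j+1)\,z^{-\delta-j-1}F_j(z).\tag{3.1}$$
Studying positivity through such Laplace transforms is classical; see Askey and Pollard (1974). By (3.1), raising $\delta$ amounts to a fractional integration of $\Lambda^{\delta+j}K_j^\delta(\Lambda)$ in $\Lambda$, up to a positive constant. It therefore preserves positivity for all $\Lambda$.

The subordination formula $\Gamma(j+\frac12)\Phi_j(s)=\int_0^\infty e^{-u-s^2/4u}u^{j-1/2}du$ gives, for $|\arg z|<\pi/4$,
$$F_j(z)=z^{2j+1}\int_0^\infty e^{-uz^2}\mu(du),\qquad \mu(du)=\frac{u^{j-1/2}G(u)}{\Gamma(j+\frac12)}\,du.\tag{3.2}$$
The measure $\mu$ is positive. Formula (3.2) holds for every $z$ with $\operatorname{Re}z>0$ if the integral is taken along the ray $\arg u=-\arg z$, as one checks term by term.

3.2. *The case of nonnegative Ricci curvature.* Here the Harnack inequality of Li and Yau (1986) states that, for $0<t<t'$,
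$$p_t(x,w)\le(t'/t)^{m/2}e^{d(x,y)^2/4(t'-t)}\,p_{t'}(y,w).\tag{3.3}$$
In particular $u^{-m/2}G(u)$ is nonincreasing on $(0,\infty)$. With $\alpha=(m+1)/2+j$, a change of variable then shows that
$$\int e^{-ru/c}\mu(du)\le c^\alpha\int e^{-ru}\mu(du),\qquad r>0,\ c\ge1.\tag{3.4}$$

The next lemma uses the Phragmén–Lindelöf method of Davies (1989) and Coulhon and Sikora (2008). Its point is that the bound is in terms of the heat kernel at the same pair of points, with an explicit constant.

LEMMA 3.1. *If the Ricci curvature is nonnegative and $\operatorname{Re}u>0$, then*
$$|G(u)|\le\Big(\frac{3|u|}{\operatorname{Re}u}\Big)^mG\Big(\frac{\operatorname{Re}u}4\Big).$$

PROOF. Fix $\beta>0$ and let $\operatorname{Re}u\ge\beta$. Then $\operatorname{Re}(1/4u)\ge t:=\beta/4|u|^2$, so $|G(u)|^2\le p_t(x,x)p_t(y,y)$ by the Cauchy–Schwarz inequality. Applying (3.3) twice gives
$$p_t(x,x)\le(|u|/\beta)^mp_{1/4\beta}(x,x)\le(|u|/\beta)^mB,\qquad B=2^{m/2}e^{\beta d^2}G(\beta/2),$$
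and likewise for $y$. Thus $H(u)=(\beta/u)^mG(u)$ is bounded by $B$ on the half-plane $\operatorname{Re}u\ge\beta$.

Let $\gamma<d^2$. The function $H(u)e^{\gamma(u-\beta)}$ is of exponential type. It is bounded by $B$ on the line $\operatorname{Re}u=\beta$, and by Fact 2 it is bounded on $[\beta,\infty)$. By the Phragmén–Lindelöf theorem it is bounded on both quadrants, hence on the half-plane, and hence by $B$. Letting $\gamma\to d^2$, we obtain
$$|G(u)|\le(|u|/\beta)^mBe^{-d^2(\operatorname{Re}u-\beta)}.$$
For $\beta=\operatorname{Re}u/2$ the exponentials cancel, and $2^{3/2}<3$. □

Let $|z|\ge1$ and $\theta=\arg z\in(-\pi/2,\pi/2)$. Insert Lemma 3.1 in the rotated form of (3.2), and substitute $v=|u|\cos\theta/4$. This gives
$$|F_j(z)|\le|z|^{2j+1}\Big(\frac3{\cos\theta}\Big)^m\Big(\frac4{\cos\theta}\Big)^{j+1/2}\int e^{-4|z|^2v}\mu(dv).$$
The last integral is at most $F_j(1)$.

CONCLUSION. If $\operatorname{Re}z=\sqrt3/2$ and $|z|\ge1$, then
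$$|F_j(z)|\le10\cdot4^m|z|^{m+5}F_j(1).\tag{3.5}$$

**4. Nonnegative curvature.** By the observation after (3.1), it suffices to prove Theorem 2.1 for $\delta=2000m$. Put $n=\delta+j$. Rescaling the metric preserves the hypothesis, so we may assume that $\Lambda=n$. We shall show that
$$K_j^\delta(n)\ge2^{-(m+7)/2}A,\qquad\text{where }A=F_j(1)=\int e^{-u}\mu(du)>0.\tag{4.1}$$

Invert (3.1) along the line $\operatorname{Re}z=\sqrt3/2$, and replace the chord of the unit circle by the arc $\mathcal A=\{e^{i\theta}:|\theta|\le\pi/6\}$. If $\mathcal R$ denotes the two remaining rays, then
$$K_j^\delta(n)=\frac{\gamma_n}{2\pi i}\int_{\mathcal A\cup\mathcal R}e^{n(z-1)}z^{-n-1}F_j(z)\,dz,\qquad\gamma_n=\frac{n!\,e^n}{n^n}\le3\sqrt n .$$

4.1. *The error terms.* On $\mathcal R$, and on the unit circle outside $\mathcal A$, we have $|e^{n(z-1)}|\le e^{-n/8}$. Since $\int_{\mathcal R}|z|^{-2}|dz|\le2\pi$, (3.5) shows that the rays contribute at most
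$$10\gamma_n4^me^{-n/8}A.\tag{4.2}$$

On $\mathcal A$ we insert (3.2). With $\ell=n-2j-1$, the arc contributes
$$\int\mu(du)\,\frac{\gamma_n}{2\pi i}\int_{\mathcal A}e^{n(z-1)-uz^2}z^{-\ell-1}dz .$$
Put $U=n/32$. We have $\operatorname{Re}z^2\ge\frac12$ on $\mathcal A$. By (3.4), the part $u>U$ is therefore at most
$$\gamma_n\int_{u>U}e^{-u/2}\mu(du)\le\gamma_ne^{-U/4}\int e^{-u/4}\mu(du)\le\gamma_n4^\alpha e^{-n/128}A.\tag{4.3}$$
For $u\le U$ we complete $\mathcal A$ to the whole unit circle. This changes the inner term by at most $\gamma_ne^{-n/8+u}\le\gamma_ne^{-n/16}e^{-u}$, and so changes the total by at most
$$\gamma_ne^{-n/16}A.\tag{4.4}$$

4.2. *The main term.* What remains is $\int_0^UP(u)\mu(du)$, where $P(u)$ is $n!/n^n$ times the coefficient of $z^\ell$ in $e^{nz-uz^2}$. That coefficient is $u^{\ell/2}H_\ell(n/2\sqrt u)/\ell!$, where $H_\ell$ is the Hermite polynomial. If $x_i$ are the positive zeros of $H_\ell$, then
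$$P(u)=\frac{n!}{\ell!\,n^{n-\ell}}\prod_i\Big(1-\frac{4ux_i^2}{n^2}\Big).$$
The factor before the product is at least $\frac12$. The zeros satisfy $x_i^2\le2\ell+1\le2n$ [Szegő (1975), Chapter VI] and $\sum x_i^2=\ell(\ell-1)/4$. For $u\le U$, the numbers $4ux_i^2/n^2$ are thus at most $\frac14$, and their sum is at most $u$. Hence $P(u)\ge\frac12e^{-2u}$, and (3.4) gives
$$\int_0^UP(u)\mu(du)\ge\tfrac12\big(2^{-\alpha}-e^{-U}\big)A.\tag{4.5}$$

4.3. *Proof of Theorem* 2.1. Since $\alpha\le(m+3)/2$, the bounds (4.2)–(4.5) yield
$$K_j^\delta(n)/A\ge2^{-(m+5)/2}-50\sqrt n\,4^me^{-n/128}.$$
For $n\ge2000m$ the subtracted term is less than $2^{-(m+7)/2}$. This proves (4.1). □

REMARK. The geometry entered only through (3.3) and the Gaussian upper bound. Li and Yau (1986) prove both for the Neumann heat kernel when the Ricci curvature is nonnegative and the boundary is convex. Theorem 2.1 therefore also holds for Neumann expansions on any bounded convex domain of $\mathbb R^m$ with smooth boundary.

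**5. Negative curvature.** Put $\Psi(\lambda)=\psi(\sqrt\lambda)$ and $\rho=(m-1)/2>0$. The idea is that the spectral gap of hyperbolic space shifts the argument of $\Psi$.

LEMMA 5.1. *If $\psi$ is positive at $T$ on every member of $\mathcal C$, then $\xi\mapsto\Psi(\rho^2/T+\xi^2)$ is positive definite on $\mathbb R$.*

PROOF. Write the hyperbolic metric as $dr^2+e^{2r}|d\zeta|^2$ on $\mathbb R\times\mathbb R^{m-1}$. Fix a nonnegative $w\in C_c^\infty(\mathbb R^{m-1})$ of $L_2$ norm 1. For $v\in L_2(\mathbb R)$ define
$$\iota_\varepsilon v(r,\zeta)=1_{\{|r|<1/\varepsilon\}}\,e^{-\rho r}v(r)\,\varepsilon^\rho w(\varepsilon\zeta).$$
For fixed $\varepsilon$ these functions are supported in one ball, so we may regard them as functions on a member of $\mathcal C$. The maps $\iota_\varepsilon$ are contractions that preserve nonnegativity, and $\langle\iota_\varepsilon v,\iota_\varepsilon v'\rangle\to\langle v,v'\rangle$ as $\varepsilon\to0$. With $D=\rho^2-d^2/dr^2$, direct calculation gives
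$$\|\Delta\iota_\varepsilon v-\iota_\varepsilon Dv\|=O(\varepsilon^2),\qquad v\in C_c^\infty(\mathbb R).$$

Consider the $g\in C_0[0,\infty)$ such that $\|g(\Delta)\iota_\varepsilon v-\iota_\varepsilon g(D)v\|\to0$ for every $v\in L_2(\mathbb R)$. They form a closed algebra. It contains $(1+\lambda)^{-1}$, because $(1+D)C_c^\infty$ is dense. By the Stone–Weierstrass theorem it contains $\Psi(\lambda/T)$.

It follows that $\langle\Psi(D/T)v,v'\rangle\ge0$ for all $v,v'\ge0$. Taking narrow Gaussians for $v$, we see that the multiplier $\Psi((\rho^2+\xi^2)/T)$ is a pointwise limit of positive definite functions. Now rescale $\xi$. □

PROOF OF THEOREM 2.2. Mixtures of diffusions are clearly positive. For the other assertions, put $a_0=\infty$ in case (i) and $a_0=\rho^2/T_0$ in case (ii). By the lemma, $\Psi(a+\xi^2)$ is positive definite for $0<a<a_0$.

Let $\Psi_\varepsilon(\lambda)=\int\Psi(\lambda+t)\eta_\varepsilon(t)dt$, where $\eta_\varepsilon$ is a smooth probability density supported in $(0,\varepsilon)$. For $0<a<a_0-\varepsilon$, the function $\Psi_\varepsilon(a+\xi^2)$ is smooth and positive definite. Its derivative of order $2k$ at $0$ is $(2k)!\,\Psi_\varepsilon^{(k)}(a)/k!$, and it also equals $(-1)^k$ times an even moment of a positive measure. Hence
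$$(-1)^k\Psi_\varepsilon^{(k)}(a)\ge0,\qquad k\ge0,\quad0<a<a_0-\varepsilon .$$
In Taylor's formula at $a$ for $\Psi_\varepsilon(0)$, all terms and the remainder are then nonnegative. Therefore $|\Psi_\varepsilon^{(k)}(a)|\le k!\,a^{-k}\sup|\psi|$. Letting $\varepsilon\to0$, we find that $\Psi$ is real analytic on $(0,a_0)$, with $(-1)^k\Psi^{(k)}\ge0$ there.

In case (i), $\Psi$ is completely monotone. Bernstein's theorem, with $\Psi(0)=1$ and $\Psi(\infty)=0$, gives (2.1).

In case (ii), $\Psi(a+\xi^2)$ is positive definite and analytic near $\xi=0$. Such a function is analytic on the whole real line [Lukacs (1970), Chapter 7]. So $\Psi$ is analytic on $(a,\infty)$ for every $a\in(0,a_0)$. If it vanished on a half-line it would vanish identically, contrary to $\psi(0)=1$. □

**6. The critical order.** In Sections 6.1 and 6.2, $\psi=\psi_{j,\delta}$ with $\delta>m+2j$, and constants may depend on $\mathbf M$ and $\delta$.

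6.1. *Near the diagonal.* Let
$$\tilde\psi(r)=(2\pi)^{-m}\int_{\mathbb R^m}\psi(|\xi|)e^{ir\xi_1}d\xi$$
be the Euclidean kernel. Askey (1973) proved that the Euclidean kernel of $\psi_{0,\delta}$ is nonnegative for $\delta\ge(m+1)/2$. An integration by parts shows that the kernel of $\psi_{1,\delta}$ in dimension $m$ is a positive multiple of that of $\psi_{0,\delta-1}$ in dimension $m+2$ [compare Wendland (1995)]. In both cases we thus have nonnegativity at order $(m+1)/2+2j$. Our $\delta$ is strictly larger, so fractional integration in $\Lambda$ gives $\tilde\psi(r)>0$ for all $r$.

Given $\eta>0$, the Weierstrass theorem provides a finite sum with $|\psi(s)-\sum_{i\ge1}c_ie^{-is^2}|\le\eta e^{-s^2}$. The kernel of the difference is at most $\eta\sup_xp_{1/T}(x,x)\le C\eta T^{m/2}$ for $T\ge1$, and the same bound holds in $\mathbb R^m$. Fact 2 now shows that
$$T^{-m/2}k_{\psi,T}(x,y)-\tilde\psi(\Lambda d)\to0\quad\text{uniformly as }T\to\infty.\tag{6.1}$$

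CONCLUSION. For each $R$, the kernel is positive on $\{\Lambda d\le R\}$ for all large $T$.

6.2. *Away from the diagonal.* Suppose that $\varepsilon=1/(\Lambda d)\le1$. Put $\gamma=\delta$ if $j=0$ and $\gamma=\delta(\delta^2-1)$ if $j=1$, and write
$$\psi(|s|)=\gamma\,\Phi_j(|s|)+\varphi(s).$$
The kernel of the first term is $\gamma F_j(1/\Lambda)$. Restricting (3.2) to $d^{-2}\le u\le2d^{-2}$ and using Fact 2, we obtain
$$F_j(1/\Lambda)\ge c\,\varepsilon^{2j+1}d^{-m}.\tag{6.2}$$

By the choice of $\gamma$, the Taylor series of $\varphi$ at $0+$ has no odd term of degree less than $2j+3$. The only other singularities of $\varphi$ are at $\pm1$. Its Fourier transform is therefore
$$\hat\varphi(t)=a_0(t)+e^{it}a_+(t)+e^{-it}a_-(t),$$
where $a_0$ is a symbol of order $-2j-4$ and $a_\pm$ are symbols of order $-\delta-1$.

Take an even $\chi\in C_c^\infty(-1,1)$ equal to 1 on $[-\frac12,\frac12]$, and let $\varphi_\varepsilon$ have Fourier transform $(1-\chi(\varepsilon t))\hat\varphi(t)$. By Fact 3, $\varphi(\sqrt\Delta/\Lambda)$ and $\varphi_\varepsilon(\sqrt\Delta/\Lambda)$ have the same kernel at $(x,y)$. Integration by parts gives, for $s\ge0$,
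$$|\varphi_\varepsilon(s)|\le C\varepsilon^{2j+3}(1+s/\varepsilon)^{-m-1}+C\varepsilon^\delta(1+|s-1|/\varepsilon)^{-m-1}.$$
Since $d$ is at most the diameter, Fact 1 gives, for every point $w$ and integer $l\ge0$,
$$\sum_{l\le d\sqrt{\lambda_k}<l+1}\phi_k(w)^2\le Cd^{-m}(1+l)^{m-1}.$$
We apply the Cauchy–Schwarz inequality in each of these windows and sum over $l$. The kernel of $\varphi$ is then at most $Cd^{-m}(\varepsilon^{2j+3}+\varepsilon^{\delta-m+1})$ in modulus. Together with (6.2) this gives the following bound.

CONCLUSION.
$$k_{\psi,T}(x,y)\ge d^{-m}\varepsilon^{2j+1}\big(c-C\varepsilon^2-C\varepsilon^{\delta-m-2j}\big).$$

The right side is positive when $\Lambda d\ge R$, for a suitable fixed $R$. With Section 6.1, this proves Theorem 2.3(i). □

6.3. *Proof of Theorem* 2.3(ii). Give the sphere the metric $dr^2+h(r)^2g_{S^{m-1}}$, $0\le r\le\pi$. Here $h$ is smooth, positive on $(0,\pi)$, symmetric about $\pi/2$, and equal to $\sin r$ on $[0,1]$. Let $x,y$ be the poles, and put
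$$w=h^{m-1},\qquad R=\int_1^{\pi-1}\frac{dr}{w(r)},\qquad I=\mu\big((0,\infty)\big).$$
As $m\ge2$, a thin neck makes $R$ as large as we please.

We first show that $I$ is finite and tends to 0 as $R\to\infty$. Let $g_\kappa$ be the kernel of $(\Delta+\kappa)^{-1}$. Up to constant factors, $I$ equals $\int t^{-j-3/2}p_t(x,y)dt$, and so also $\int\kappa^{j+1/2}g_\kappa(x,y)d\kappa$. The function $g_\kappa(\cdot,y)$ is radial, and it equals $g_\kappa(x,y)v(r)$, where
$$v(r)=1+\kappa\int_0^r\frac1{w(r')}\int_0^{r'}w(r'')v(r'')\,dr''\,dr' .$$
With constants depending only on $m$, this equation gives $\int_0^1wv\ge c(1+\kappa)$. It then gives $v\ge1+cR\kappa(1+\kappa)$ on $[\pi-1,\pi)$. Since $g_\kappa(\cdot,y)$ has integral $1/\kappa$, we conclude that
$$I\le C\int_0^\infty\frac{\kappa^{j-1/2}\,d\kappa}{1+R\kappa(1+\kappa)},\tag{6.3}$$
which has the two properties claimed.

Next we consider $F_j$ near $i\pi$. Only radial eigenfunctions contribute at the poles. Multiplication by $(h/\sin)^\rho$, where $\rho=(m-1)/2$, conjugates the radial Laplacian to that of the round sphere plus a bounded potential. Apply the min–max principle to even and odd functions separately. It shows that the radial eigenpairs can be labelled so that
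$$\lambda_k=k(k+m-1)+O(1),\qquad\phi_k(y)=(-1)^k\phi_k(x).$$
Thus $(-1)^ke^{-i\pi\sqrt{\lambda_k}}\to e^{-i\pi\rho}$, and the terms of $F_j(\sigma+i\pi)$ are asymptotically in phase. By Fact 1, as $\sigma\downarrow0$,
$$|F_j(\sigma+i\pi)|\sim\pi^j\sum_k\lambda_k^{j/2}e^{-\sigma\sqrt{\lambda_k}}\phi_k(x)^2\sim\pi^jmv_m\Gamma(m+j)\,\sigma^{-m-j}.\tag{6.4}$$
The constant in (6.4) does not depend on $h$.

Now suppose that $K_j^\delta(\Lambda)\ge0$ for all large $\Lambda$. The modulus of the Laplace transform (3.1) at $\sigma+i\pi$ is then at most its value at $\sigma$, plus $O(1)$. By (3.2), $F_j(\sigma)\le I\sigma^{2j+1}$. Hence
$$|F_j(\sigma+i\pi)|\le\big(\pi^{\delta+j+1}+o(1)\big)I\sigma^{j-\delta}+O(1).$$
If $\delta<m+2j$, this contradicts (6.4) for every $h$, including $h=\sin$. If $\delta=m+2j$, it bounds $I$ below by a positive constant independent of $h$. That contradicts (6.3) when $R$ is large. □

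**7. Comparison with the diffusion estimator.** We first verify (2.2). The integrated squared bias is
$$\sum_k\big(1-\psi(\sqrt{\lambda_k/T})\big)^2\langle f,\phi_k\rangle^2,$$
and dominated convergence gives its asymptotic form. The integrated variance is $N^{-1}\big(\int k_{\psi^2,T}(y,y)f(y)\,d\mathrm{vol}+O(1)\big)$. Finally, $T^{-m/2}k_{\psi^2,T}(y,y)\to q$ uniformly. This follows from Fact 1 for a finite filter, and from Fact 2 and dominated convergence for a mixture.

PROOF OF THEOREM 2.4(i). By Theorem 2.2, $\psi$ has the form (2.1), and then $b=\int\tau\,\nu(d\tau)$. Jensen's inequality gives $\psi(s)\ge e^{-bs^2}$, strictly for $s>0$ unless $\nu$ is a point mass. Hence $q\ge(8\pi b)^{-m/2}$, with equality only in that case. □

PROOF OF THEOREM 2.4(ii). By rescaling the metric, it suffices to check positivity at $T=1$. Constants now depend only on $m$. Write $F=F_1(1)$ and $p(t)=p_t(x,y)$.

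The monotonicity of $u^{-m/2}G(u)$ and (3.2) give $G(v)\le Cv^{-3/2}F$ for $0<v\le1$. By Lemma 3.1,
$$|p(t)|\le C|t|^{m+3}F,\qquad\tfrac12\le\operatorname{Re}t\le2.\tag{7.1}$$
Cauchy's estimates give $|p^{(4)}|\le CF$ on $[\frac34,1]$, and (3.3) gives $0\le p(t)\le Cp(1)$ there. For small $\eta>0$, the one-sided difference formula yields
$$p''(1)=\frac{2p(1)-5p(1-\eta)+4p(1-2\eta)-p(1-3\eta)}{\eta^2}+O(\eta^2F)\le C\eta^{-2}p(1)+C\eta^2F .$$
Taking $\eta^2=C\varepsilon$, we get $p(1)-\varepsilon p''(1)\ge-C^2\varepsilon^2F$ for all small $\varepsilon>0$. The left side is the kernel of the filter $(1-\varepsilon s^4)e^{-s^2}$.

Multiply this filter by $\chi(s^2/L)$, with $\chi$ as in Section 6.2. In the variable $\lambda=s^2$, the part removed is $e^{-\lambda/2}g_L(\lambda)$. Here $g_L$, extended by zero to $\lambda<0$, tends to 0 in the Schwartz space as $L\to\infty$. The kernel of the removed part is
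$$\frac1{2\pi}\int\hat g_L(t)\,p(\tfrac12-it)\,dt .$$
By (7.1), we can choose $L$, depending only on $\varepsilon$ and $m$, so that this is at most $\varepsilon^2F$ in modulus. We can also ensure that the truncation changes $q$ by at most $\varepsilon^2$.

Let $\delta=2000m$ and $W(s)=\psi_{1,\delta}(s/(\delta+1))$. By (4.1), the kernel of $W$ is at least $2^{-(m+7)/2}F$. For a suitable $C'$, the finite filter
$$\psi(s)=\frac{\chi(s^2/L)(1-\varepsilon s^4)e^{-s^2}+C'\varepsilon^2W(s)}{1+C'\varepsilon^2}$$
therefore has a nonnegative kernel. It satisfies $b=1+O(\varepsilon^2)$ and
$$q=(8\pi)^{-m/2}-2\varepsilon(2\pi)^{-m}\int_{\mathbb R^m}|\xi|^4e^{-2|\xi|^2}d\xi+O(\varepsilon^2).$$
Hence $Q(\psi)<(8\pi)^{-m/2}$ for small $\varepsilon$. □
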